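# On the Cost of the Lag Horizon in Blocked Neural Network Time Series Models

Claude

*Autonomous unpublished manuscript*

We consider $d$-dimensional additive autoregressions with independent standard Gaussian innovations, regression functions bounded by $B$, and unknown time lags of at most $A$. One equation is a blocked neural network with fixed block width, bounded output weights, unrestricted inner weights, and inputs of relevance at least $d^{-2}$. We ask how many observations are needed, in the worst case, to find its lags. If $B>\sqrt{\pi/2}$ and $\log A\ll\log d\ll\log^2A$, the answer is $(2B^2/\pi)^{A+o(A)}$. The lower bound holds for every estimator, and the least squares estimator of Sarishvili, Andersson, Franke, and Kroisandt attains it. When $d$ is a power of $A$, the upper bound remains valid, and the base in the lower bound approaches $2B^2/\pi$ as the power grows. The lower bound comes from an example with exponentially steep neurons, in which it is equally hard to decide whether a strong input is present at all. For $B\le\sqrt{\pi/2}$, polynomially many observations suffice.

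## 1 Introduction

Let $Y_t=(y^1_t,\ldots,y^d_t)$ be a stationary time series satisfying

$$y^i_t=g_i(Y_{t-L^i})+\epsilon^i_t,\qquad g_i(x)=m_{i1}(x_1)+\ldots+m_{id}(x_d).\tag{1.1}$$

Here $Y_{t-L^i}=(y^1_{t-l_{i1}},\ldots,y^d_{t-l_{id}})$, and the lag vector $L^i$ belongs to $\{1,\ldots,A\}^d$. The innovations $\epsilon^i_t$ are standard normal and independent of each other and of the past. The number $A$ is the lag horizon.

Sarishvili, Andersson, Franke, and Kroisandt (2006) estimate the lags of one equation by training a blocked neural network for every candidate lag vector and keeping the best fit. They prove consistency for fixed $A$ and $d$. The proof needs a gap between the forecasting errors of the best and the second-best lag vector, and their remark 4 attributes this gap to the positive density of the innovations.

In this article, we study how small the gap can be. Let $|g_i|\le B$, and put

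$$\varrho=B\sqrt{2/\pi}.$$

For $\varrho>1$, and $d$ growing slightly faster than every power of $A$, we show that the worst-case gap is $\varrho^{-2A+o(A)}$ and the worst-case sample size is $\varrho^{2A+o(A)}$. The cost does not come from the number of candidates. It is already incurred in deciding between two fully specified models.

Related finite-sample results do not address this dependence on the horizon. For additive autoregressions with a single lag, Zhou and Raskutti (2018) bound the prediction error, and Yang, Yu, Wang, and Zhao (2018) recover a bounded number of relevant inputs. For linear models, the conditioning of the regressors is controlled by the spectral density (Basu & Michailidis, 2015). For binary processes with many lags, Pandit, Sahraee-Ardakan, Amini, Rangan, and Fletcher (2019) assume a spectral lower bound, while Ost and Reynaud-Bouret (2020) derive eigenvalue bounds, typically for windows logarithmic in the sample size. Qian and Qian (2026) relate delay recovery to the forecasting gap in linear models with one input. Tsiamis and Pappas (2021) prove exponential lower bounds for linear systems in which the noise excites only some directions. In equation 1.1, every component receives fresh noise of the same size at every step.

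## 2 Neural Network Model and Required Sample Size

We take the last component as the output. A blocked network with $H$ neurons per block is

$$f_{nn}(x,\theta)=b_0+\sum_{j=1}^d\sum_{r=1}^H\beta_{jr}\,\phi(\gamma_{jr}x_j+b_{jr}),\qquad \phi(y)=\frac{e^y-1}{e^y+1}.\tag{2.1}$$

The parameter set $\Theta$ is defined by $|b_0|+\sum|\beta_{jr}|\le B$. The inner weights $\gamma_{jr},b_{jr}$ are unrestricted. We measure the relevance of a function $h$ of one variable by

$$\operatorname{rel}(h)=E|h(\xi)-h(\xi')|,$$

where $\xi,\xi'$ are independent with the $N(0,3/2)$ density $\omega$. The variance $3/2$ is chosen for convenience in the proofs.

**Assumption 1.** The $m_{ij}$ are measurable, and $\sup_x|g_i(x)|\le B$ for all $i$.

**Assumption 2.** We have $g_d=f_{nn}(\cdot,\theta_0)$ for some $\theta_0\in\Theta$, and $\operatorname{rel}(m_{dj})\ge d^{-2}$ for all $j$.

**Remark 1.** Under assumption 1, the conditional density of $A$ consecutive observations given the past is bounded below by a fixed positive function. By Doeblin's condition, the stationary solution is unique and exponentially $\beta$-mixing.

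Let $n^*(d,A)$ be the least number of consecutive observations from which some estimator finds $L^d$ with probability at least $3/4$ in every model satisfying both assumptions. Throughout, $A,d\ge2$, and $B$ and $H$ are fixed. The letters $C,c$ denote positive constants depending only on $B$ and $H$.

**Theorem 1.**

1. *If $\varrho>1$, then*
$$\log n^*(d,A)\le 2A\log\varrho+C\,\frac{A\log(Ad)}{\log^2A}.$$
2. *If $\varrho>1$ and $0<\varepsilon<1$, there are $p$ and $A_0$, depending on $B$ and $\varepsilon$, such that for $A\ge A_0$ and $d\ge A^p$,*
$$\log n^*(d,A)\ge(1-\varepsilon)\,2A\log\varrho .$$
3. *If $\varrho\le1$, then $n^*(d,A)\le CA^2d^9\log(Ad)$.*

*The least squares lag estimator achieves both upper bounds.*

**Corollary 1.** *Let $B>\sqrt{\pi/2}$. If $A\to\infty$, $\log d/\log A\to\infty$, and $\log d/\log^2A\to0$, then*

$$n^*(d,A)^{1/A}\longrightarrow \frac{2B^2}{\pi}.$$

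We prove the upper bounds in section 3 and the lower bound in section 4.

## 3 Upper Bounds for the Lag Estimator

Given $Y_{1-A},\ldots,Y_N$, the estimator is

$$\hat L\in\arg\min_{L}\ \inf_{\theta\in\Theta}D_N(L,\theta),\qquad D_N(L,\theta)=\frac1N\sum_{t=1}^N\big[y^d_t-f_{nn}(Y_{t-L},\theta)\big]^2 .$$

We first bound the forecasting gap from below and then turn this into a bound on the error probability.

### 3.1 Separation of the Lag Vectors

Fix arbitrary values of the process up to time $0$. All expectations in this subsection are conditional on them. A *node* is a pair $u=(j,t)$ with $1\le t\le A$. We write $y_u=y^j_t$ and $t(u)=t$. Equation 1.1 becomes

$$y_u=\mu_u(y)+\epsilon_u,\qquad \mu_u(y)=c_u+\sum_{v:\,t(v)<t(u)}m_{uv}(y_v),\qquad|\mu_u|\le B .$$

Let $V$ be a set of at most $2d$ nodes. For bounded measurable functions $h_v$ and a constant $b$, put

$$S(y)=b+\sum_{v\in V}h_v(y_v),\qquad \delta=(ES^2)^{1/2}.$$

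**Theorem 2.** *Under assumption 1, $\sum_{v\in V}\operatorname{rel}(h_v)\le K\delta$, where*

$$K=Cd^2\quad\text{if }\varrho\le1,\qquad K=\varrho^A\exp\Big(C\,\frac{A\log(Ad)}{\log^2A}\Big)\quad\text{if }\varrho>1 .$$

The proof changes one node while holding a chosen set of other nodes fixed. The spread of the change is measured by influence coefficients in the manner of Dobrushin (1968). Put

$$\alpha_{uv}=(\sup m_{uv}-\inf m_{uv})/\sqrt{2\pi},$$

with $\alpha_{uv}=0$ unless $t(v)<t(u)$. The oscillation of an additive function is the sum of the oscillations of its terms, so $\sum_v\alpha_{uv}\le\varrho$.

For a set $J$ of nodes, define recursively

$$T^J_{uv}=\alpha_{uv}+\sum_{w\notin J}\alpha_{uw}T^J_{wv}.$$

This is the total weight of the paths from $v$ to $u$ whose interior avoids $J$. Let $\lambda=\max(\varrho,1)$. Induction on $t(u)$ gives

$$\sum_{v\in J}\lambda^{t(v)}T^J_{uv}\le\sum_w\alpha_{uw}\lambda^{t(w)}\le\lambda^{t(u)}.\tag{3.1}$$

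**Lemma 1.** *There is a constant $C_1=C_1(B)$ with the following property. If $v\in J\subset V$ and $\kappa=\sum_{u\in J}T^J_{uv}$, then*

$$\operatorname{rel}(h_v)\le C_1e^{C_1\kappa}\delta+C_1\sum_{u\in V\setminus J}T^J_{uv}\operatorname{rel}(h_u).$$

**Proof.** Let $\psi$ be the standard normal density. Uniformly in $|\mu|\le B$,

$$\psi(x-\mu)+|\psi'(x-\mu)|\le C\omega(x),\qquad\int\frac{\omega(x)^2}{\psi(x-\mu)}\,dx\le C.\tag{3.2}$$

Draw $\xi,\xi'$, and generate two configurations $y,y'$ in time order as follows:

- At $v$, put $y_v=\xi$ and $y'_v=\xi'$.
- At $u\in J\setminus\{v\}$, put $y_u=y'_u=\mu_u(y)+\epsilon_u$.
- At every other node, use a maximal coupling of $N(\mu_u(y),1)$ and $N(\mu_u(y'),1)$.

Let $\Delta_u=\mu_u(y')-\mu_u(y)$. Then $|\Delta_u|\le\sqrt{2\pi}\sum_w\alpha_{uw}1\{y_w\ne y'_w\}$. A maximal coupling at $w$ fails with conditional probability at most $|\Delta_w|/\sqrt{2\pi}$. By induction,

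$$E\big[\,|\Delta_u|\;\big|\;\xi,\xi'\big]\le\sqrt{2\pi}\,T^J_{uv}.\tag{3.3}$$

Let $P^\omega$ be the law of the model in which the equation at $v$ is replaced by an independent draw from $\omega$. Its density with respect to the original law is $\omega(y_v)/\psi(y_v-\mu_v(y))$. By equation 3.2 and the Cauchy–Schwarz inequality, the $P^\omega$-expectation of $|S|$ is at most $C\delta$.

The configuration $y$ has law $P^\omega$. Now reweight the coupling by

$$\Lambda=\exp\sum_{u\in J\setminus\{v\}}\big(\Delta_u\epsilon_u-\Delta_u^2/2\big).$$

This changes the conditional mean at each $u\in J\setminus\{v\}$ to $\mu_u(y')$ and leaves the other transition kernels unchanged. After reweighting, $y'$ has law $P^\omega$. Therefore

$$E|S(y)|\le C\delta,\qquad E\big[\Lambda|S(y')|\big]\le C\delta .$$

Since $\Delta_u^2\le2B|\Delta_u|$, equation 3.3 bounds the conditional expectation of $\sum_{u\in J\setminus\{v\}}\Delta_u^2$ given $\xi,\xi'$ by $C\kappa$. The terms $\Delta_u\epsilon_u$ are martingale differences, so

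$$E\big[\,|\log\Lambda|\;\big|\;\xi,\xi'\big]\le\sqrt{C\kappa}+C\kappa/2\le1+C\kappa .$$

The event $\mathcal G=\{\log\Lambda\ge-2(1+C\kappa)\}$ thus has conditional probability at least $1/2$ given $\xi,\xi'$. It follows that

$$E\big[1_{\mathcal G}|h_v(\xi)-h_v(\xi')|\big]\ge\tfrac12\operatorname{rel}(h_v),\qquad E\big[1_{\mathcal G}|S(y)-S(y')|\big]\le Ce^{C\kappa}\delta.\tag{3.4}$$

Finally, let $u\in V\setminus J$. On the event that the coupling at $u$ fails, the conditional subdensities of $y_u$ and $y'_u$ add up to

$$|\psi(x-\mu_u(y))-\psi(x-\mu_u(y'))|\le C|\Delta_u|\,\omega(x).$$

Also, $\int|h_u-Eh_u(\xi)|\,\omega\le\operatorname{rel}(h_u)$. Hence

$$E|h_u(y_u)-h_u(y'_u)|\le CT^J_{uv}\operatorname{rel}(h_u).\tag{3.5}$$

The nodes of $J\setminus\{v\}$ contribute nothing to $S(y)-S(y')$. The triangle inequality and equations 3.4 and 3.5 prove the lemma. ∎

**Proof of theorem 2.** Choose an integer $\ell\ge1$ and a number $\Gamma>1$. Divide $\{1,\ldots,A\}$ into $\lceil A/\ell\rceil$ intervals of length at most $\ell$. We remove the nodes of $V$ in rounds, treating the intervals from the latest to the earliest.

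In one round, let $J$ be the set of remaining nodes of $V$ in the current interval. Remove all $v\in J$ with

$$\sum_{u\in J}T^J_{uv}\le\Gamma\lambda^\ell .$$

By equation 3.1, $\sum_{u,v\in J}T^J_{uv}\le\lambda^\ell|J|$, so at most $|J|/\Gamma$ nodes of $J$ survive. The total number of rounds is therefore at most

$$R=\Big\lceil\frac A\ell\Big\rceil\Big(1+\frac{\log(2d)}{\log\Gamma}\Big).$$

Let $W$ be the sum of $\lambda^{t(u)}\operatorname{rel}(h_u)$ over the nodes removed before the current round. If $v\in J$, $u\in V\setminus J$, and $T^J_{uv}>0$, then $u$ is later than $v$ and has already been removed. Apply lemma 1 to each node $v$ removed in this round, multiply by $\lambda^{t(v)}$, and sum. By equation 3.1, the new value of $W$ is at most

$$(1+C_1)W+2d\,C_1\lambda^Ae^{C_1\Gamma\lambda^\ell}\delta .$$

Starting from $W=0$, we obtain

$$\sum_{v\in V}\operatorname{rel}(h_v)\le2d\,\lambda^Ae^{C_1\Gamma\lambda^\ell}(1+C_1)^R\,\delta .$$

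If $\varrho\le1$, take $\ell=A$ and $\Gamma=1+C_1$. Then $\lambda=1$ and $(1+C_1)^R=2d(1+C_1)$.

If $\varrho>1$, take $\ell=\lceil\frac13\log_\varrho A\rceil$ and $\Gamma=A^{1/3}$. Then $\Gamma\lambda^\ell\le\varrho A^{2/3}$. Each of $A^{2/3}$, $R$, and $\log(2d)$ is at most $CA\log(Ad)/\log^2A$. ∎

**Remark 2.** Taking $J=V$ in the proof of lemma 1 and using $\sum_{u\in V}\Delta_u^2\le8B^2d$ shows that $K=e^{Cd}$ is also valid. An exponential cost in $A$ therefore requires the dimension to grow with $A$.

### 3.2 Error Probability of the Lag Estimator $\hat L$

The next step combines bracketing with a blockwise martingale argument, similar to that of Simchowitz, Mania, Tu, Jordan, and Recht (2018). No mixing coefficients enter.

**Theorem 3.** *Under assumptions 1 and 2, for $N\ge A$,*

$$pr(\hat L\ne L^d)\le\exp\Big(Cd\log(Nd)-\frac{cN}{A^2d^4K^2}\Big).$$

**Proof.** Let $\mathcal F_t$ be the history up to time $t$, and write $\epsilon_t=\epsilon^d_t$. For $L\ne L^d$ and $\theta\in\Theta$, put

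$$e_t=f_{nn}(Y_{t-L},\theta)-g_d(Y_{t-L^d}),\qquad Q(L,\theta)=\sum_{t=1}^N(e_t^2-2\epsilon_te_t).$$

Then $Q=N\big(D_N(L,\theta)-D_N(L^d,\theta_0)\big)$. If $\hat L\ne L^d$, some such pair has $Q\le1$.

*A fixed pair.* Choose $j$ with $l_j\ne l_{dj}$. In the additive function $e_t$, the node $(j,t-l_{dj})$ carries only the term $-m_{dj}$. Theorem 2 gives

$$E[e_t^2\mid\mathcal F_{t-A-1}]\ge d^{-4}K^{-2}.$$

Since $\exp\sum(\epsilon_te_t/2-e_t^2/8)$ has mean one, the Cauchy–Schwarz inequality yields

$$Ee^{-Q/8}\le\Big(E\exp\Big(-\sum_te_t^2/8\Big)\Big)^{1/2}.$$

Keep only $t=A,2A,\ldots$ in the last sum. We have $|e_t|\le2B$, so $\exp(-e_t^2/8)\le1-ce_t^2$. Moreover, $e_{t-A}$ is $\mathcal F_{t-A-1}$-measurable. Successive conditioning gives $Ee^{-Q/8}\le e^{-z/4}$ with $z=cN/(Ad^4K^2)$. Thus

$$pr(Q\le z)\le e^{-z/8}.\tag{3.6}$$

*A finite partition.* Let $s=Nd$, and let $x_1<\ldots<x_{s-1}$ divide the line into intervals of equal $\omega$-probability. Classify the neurons $\phi(\gamma x+b)$ by the integers $\lfloor s\phi(\gamma x_i+b)\rfloor$, $1\le i<s$. These integers are determined by the position of $(\gamma,b)$ relative to $O(s^2)$ lines, so there are $O(s^4)$ classes. By monotonicity, the differences between neurons of one class have an envelope with $\omega$-integral at most $C/s$.

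Classify each output weight $\beta$, including $b_0$, by $\lfloor s\beta\rfloor$, and keep different lag vectors apart. This partitions the pairs $(L,\theta)$ into at most $\exp(Cd\log(Nd))$ cells. Within a cell, the network outputs at time $t$ differ by at most an $\mathcal F_{t-1}$-measurable variable $\chi_t\in[0,2B]$. By equation 3.2, it can be chosen with

$$E[\chi_t\mid\mathcal F_{t-A-1}]\le Cd/s=C/N.$$

*Variation within a cell.* The values of $Q$ in one cell differ by at most $\sum_t\eta_t$, where $\eta_t=\chi_t(4B+2|\epsilon_t|)$. Convexity in $\chi_t$ gives $E[e^{\eta_t}\mid\mathcal F_{t-A-1}]\le1+C/N$. Condition successively along each residue class modulo $A+1$, and combine the classes by Jensen's inequality. This gives $E\exp\big(\sum_t\eta_t/(A+1)\big)\le C$, and so

$$pr\Big(\sum_t\eta_t\ge z-1\Big)\le Ce^{-z/(A+1)}.\tag{3.7}$$

Apply equation 3.6 to one representative of each cell and equation 3.7 to each cell. A union bound completes the proof. ∎

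It suffices to take $N=\lceil CA^2d^5K^2\log(AdK)\rceil$. Inserting the values of $K$ proves parts 1 and 3 of theorem 1.

## 4 Example

From now on, $\varrho>1$.

**Theorem 4.** *For $0<\varepsilon<1$, there are $p$ and $A_0$ with the following property. Let $A\ge A_0$, $d\ge A^p$, and $\gamma\ge\varrho^{3A}$. Then there are models $P_0,P_1,P_2$ satisfying assumption 1, in which every $m_{ij}$ is an affine function of $\phi(\gamma\,\cdot)$, such that:*

1. *The first $d-1$ equations are the same in all three models.*
2. *$P_1$ and $P_2$ satisfy assumption 2, with $m_{d1}=\frac B{12}\phi(\gamma\,\cdot)$. The lag $l_{d1}$ is $A-1$ in $P_1$ and $A$ in $P_2$. In $P_0$, we have $m_{d1}=0$.*
3. *The laws of $n$ consecutive observations under any two of the models have total variation distance at most $\frac B4\sqrt n\,\varrho^{-(1-\varepsilon)A}$.*

We approximate one input by a weighted sum of later noisy components. Each group of components corrects the amplified error left by the earlier groups, as in the feedback code of Schalkwijk and Kailath (1966). The time series itself has to compute this error. It does so with averages over bundles of components, following von Neumann (1956), and it restores the analog signal by occasional rounding (compare Sarpeshkar, 1998). To reach the base $\varrho$, almost all of the horizon must be spent amplifying at the largest possible rate.

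### 4.1 An Amplifier and a Quantizer

For a standard normal $\epsilon$, let

$$F(x)=E\operatorname{sgn}(Bx+\epsilon)=2\Phi(Bx)-1 .$$

This function is entire and odd. On the real line it is increasing and $\varrho$-Lipschitz, with $F'(0)=\varrho$, and it is strictly concave for $x>0$. It therefore has a unique fixed point $x_*\in(0,1)$, and $\nu=F'(x_*)\in(0,1)$. We write $F^{\circ j}$ for its $j$th iterate.

Call an affine combination *admissible* if the absolute values of its coefficients, including the constant, sum to at most one. Admissible combinations of admissible combinations are admissible. A *circuit* has an input $x\in[-1,1]$ and a finite list of gates. Each gate applies $F$ to an admissible combination of $x$ and earlier gates. The output is also an admissible combination, and the depth is the largest number of gates on a path.

Fix an integer $q\ge2$. Constants implicit in $O(\cdot)$ depend only on $B$ and $q$.

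**Lemma 2.**

1. *For every $G\ge1$, there is a circuit of depth $\log_\varrho G+O(1)$, with $O(1+\log G)$ gates, whose output is $Gx+O(|Gx|^q)$.*
2. *Let $M=2A^8$. There is a circuit of depth at most $C_0\log_\varrho A+O(1)$, with $O(M\log A)$ gates, whose output is $r+O(A^{-q})$ whenever*
$$r\in M^{-1}\mathbb Z,\qquad|r|\le1/A,\qquad|x-r|\le1/(4M).$$
*The integer $C_0\ge1$ depends on $B$ but not on $q$.*

**Proof.** Both parts use Richardson extrapolation.

*Part 1.* Put $F_j(z)=F^{\circ j}(\varrho^{-j}z)$. For complex $|z|\le1$, we have $|F(z)|\le\varrho|z|e^{C|z|}$. Choose $z_0\in(0,1/2]$ with $\exp(2Cz_0/(\varrho-1))\le2$. Induction on $i$ gives

$$|F^{\circ i}(\varrho^{-j}z)|\le2\varrho^{i-j}|z|\qquad(i\le j,\ |z|\le z_0).$$

So the $F_j$ are uniformly bounded on this disc. By Cauchy's estimates, uniformly in $j$,

$$F_j(z)=z+\sum_{i=2}^{q-1}a_{ji}z^i+O(|z|^q)\qquad(|z|\le z_0/2).$$

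Take distinct $\zeta_1,\ldots,\zeta_q\in(0,1]$. The Vandermonde matrix is invertible, so there are $c_1,\ldots,c_q$ with

$$\sum_l|c_l|=1,\qquad c_*:=\sum_lc_l\zeta_l>0,\qquad\sum_lc_l\zeta_l^i=0\quad(2\le i\le q).$$

Let $j=\lceil\log_\varrho(G/c_*)\rceil$. Since $\zeta_lG/(c_*\varrho^j)\le1$, the function $\sum_lc_lF_j(\zeta_lGx/c_*)$ is computed by $q$ parallel chains of $j$ gates. It equals $Gx+O(|Gx|^q)$ if $|Gx|\le c_*z_0/2$. For larger $|Gx|$, the same estimate holds because the output is bounded by one.

*Part 2.* Put $x_j=\frac12\big(x-(j+\frac12)/M\big)$ for $-M\le j<M$. These combinations are admissible, and

$$|x_j|\ge\frac1{8M},\qquad r=\frac1{2M}\sum_j\operatorname{sgn}x_j .$$

By concavity, $F(x)\ge(1+c)x$ on $[0,x_*/2]$, and $|F(x)-x_*|\le(1-c)|x-x_*|$ on the invariant interval $[x_*/2,1]$. Hence a chain of at most $C_0\log_\varrho A$ gates moves $x_j$ to within $1/A$ of $x_*\operatorname{sgn}x_j$.

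Define coefficients $b_i$ by

$$\sum_{i=0}^qb_iz^i=\prod_{l=1}^q\frac{z-\nu^l}{1-\nu^l}.$$

Composition with $F$ fixes constants and maps $(x-x_*)^l$ to $\nu^l(x-x_*)^l$ plus terms of higher order. Substitute this composition operator for $z$, and apply the product to the function $x$. The factors remove the orders $1,\ldots,q$ in turn, so

$$\sum_{i=0}^qb_iF^{\circ i}(x)=x_*+O(|x-x_*|^{q+1}).$$

By oddness, the corresponding statement holds at $-x_*$.

Append $q$ gates to each chain, form this combination divided by $\sum|b_i|$, and average over $j$. The result is $c'r+O(A^{-q})$, where $c'=x_*/\sum|b_i|\le1$. Finally, apply part 1 with $G=1/c'$. Since $|r|\le1/A$, the output is $r+O(A^{-q})$. ∎

### 4.2 Reproducing an Input

Consider finite acyclic systems of the form

$$y_u=B\Big(c_u+\sum_vc_{uv}\phi(\gamma y_v)\Big)+\epsilon_u,\qquad|c_u|+\sum_v|c_{uv}|\le1,\tag{4.1}$$

with independent standard normal $\epsilon_u$. Let $\tau(u)$ be the length of the longest directed path ending at $u$.

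**Lemma 3.** *For $0<\varepsilon<1$, there is $p'$ such that the following holds for all large $A$ and all $\gamma\ge\varrho^{3A}$. There is a system 4.1 with at most $A^{p'}$ nodes, $\max_u\tau(u)\le A-2$, and a root $y_o=\epsilon_o$, together with weights $w_u\ge0$ for $u\ne o$, such that $\sum w_u\le3$ and*

$$E\Big[\phi(\gamma y_o)-\sum_{u\ne o}w_u\phi(\gamma y_u)\Big]^2\le\varrho^{-2(1-\varepsilon)A}.$$

**Proof.** Choose an integer $k$ with $k/(k+C_0)>1-\varepsilon$, and put $q=k+10$.

*Bundles.* Let $x$ be an admissible combination of the signs of existing nodes. Let $\tilde x$ be the same combination with $\phi(\gamma y_v)$ in place of $\operatorname{sgn}y_v$. A *bundle with input $x$* consists of new nodes $y_u=B\tilde x+\epsilon_u$. Its *value* is the average of their signs, which has conditional mean $F(\tilde x)$. We implement a circuit by replacing each gate with a bundle of $A^{2(q+C_0+1)}$ nodes.

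*Construction.* Put $r_0=\hat r_0=\frac12\operatorname{sgn}y_o$. Stage $s=0,1,\ldots$ has three steps.

1. Create a bundle $U_s$ of $M=2A^8$ nodes, and call its value $Z_s$. Its input is $\hat r_s/\varrho$ if $s\ge1$. For $s=0$, its input is $F^{-1}(1/2)\operatorname{sgn}y_o$, which is admissible because $F(1)>1/2$.
2. Feed $(\hat r_s-Z_s)/2$ into the amplifier of lemma 2 with $G=2A$.
3. If $k$ divides $s+1$, feed the result into the quantizer. In either case, call the final output $\hat r_{s+1}$.

The system uses $\hat r_s$ to track the exact residual, which is defined by

$$r_{s+1}=A(r_s-Z_s).\tag{4.2}$$

Every $r_s$ belongs to $M^{-1}\mathbb Z$. This is what allows rounding to recover it.

A period of $k$ stages has depth at most $D=(k+C_0)\log_\varrho A+O(1)$. We use $s_*=k\lfloor(A-2)/D\rfloor$ stages. Then $\max\tau\le A-2$, the number of nodes is at most $A^{p'}$ for a suitable $p'$, and for large $A$,

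$$A^{-s_*}\le\varrho^{-(1-\varepsilon)A}.\tag{4.3}$$

*A likely event.* Let $\mathcal E$ be the event that $|y_u|\ge\varrho^{-5A/2}$ at every node and that every bundle, of size $M'$ say, has value within $A/\sqrt{M'}$ of its conditional mean. Each $y_u$ has density at most $1/\sqrt{2\pi}$. Together with Hoeffding's inequality, this gives

$$pr(\mathcal E^c)\le A^{p'}\big(\varrho^{-5A/2}+2e^{-A^2/2}\big)\le\varrho^{-2A}$$

for large $A$. On $\mathcal E$,

$$|\phi(\gamma y_u)-\operatorname{sgn}y_u|\le2\exp(-\varrho^{A/2}),\tag{4.4}$$

so a bundle with input $x$ has value within $2A/\sqrt{M'}$ of $F(x)$.

Each gate thus adds an error of at most $2A^{-q-C_0}$ and multiplies the largest earlier error by at most $\varrho$. Both circuits have depth at most $C_0\log_\varrho A+O(1)$. On $\mathcal E$, their implementations therefore differ from the ideal circuits by $O(A^{-q})$.

*Tracking the residual.* We claim that on $\mathcal E$, for large $A$ and $1\le s\le s_*$,

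$$|r_s|\le A^{-1},\qquad|\hat r_s-r_s|\le A^{-9}.\tag{4.5}$$

Suppose this holds up to $s$. Since $F(x/\varrho)=x+O(|x|^3)$, we get $Z_s=r_s+O(A^{-3})$. For $s=0$, this holds by the choice of the input. So $r_{s+1}$ and $A(\hat r_s-Z_s)$ are both $O(A^{-2})$, and hence at most $1/A$ in absolute value. The amplifier output then differs from $r_{s+1}$ by at most

$$A|\hat r_s-r_s|+O(A^{-q}).$$

The first period starts with no tracking error. If a period starts with error $O(A^{-q})$, the error throughout that period is $O(A^{k-q})=O(A^{-10})$. For large $A$, this is at most $A^{-9}\le1/(4M)$. The quantizer therefore applies at the end of the period. It resets the error to $O(A^{-q})$, with a constant that does not depend on the incoming error. This proves equation 4.5.

*The weights.* Equation 4.2 gives

$$\operatorname{sgn}y_o=2\sum_{s<s_*}A^{-s}Z_s+2A^{-s_*}r_{s_*}.$$

Put $w_u=2A^{-s}/M$ for $u\in U_s$, and $w_u=0$ elsewhere. Then $\sum w_u\le3$. By equations 4.3 to 4.5, the difference in the statement of the lemma is at most

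$$2A^{-1}\varrho^{-(1-\varepsilon)A}+8\exp(-\varrho^{A/2})$$

in absolute value on $\mathcal E$. On $\mathcal E^c$, it is at most $4$. The lemma follows for large $A$. ∎

### 4.3 The Three Time Series

**Proof of theorem 4.** Take $p=p'+1$. Take two copies of the system in lemma 3 that share only the root, and call their sets of other nodes $U'$ and $U''$. Assign component $1$ to the root and a separate component among $2,\ldots,d-1$ to every other node.

Use equation 4.1 as the equation of component $u$, with each parent $v$ entering at lag $\tau(u)-\tau(v)$. Then the vectors $(y^u_{t+\tau(u)})_u$, $t\in\mathbb Z$, are independent copies of the combined system. Let the unused components below $d$ be white noise.

For the output equation, put $l_u=A-1-\tau(u)$ on $U'$ and $l_u=A-\tau(u)$ on $U''$. Put $l_j=1$ for all other $j\ge2$. Define

$$X'_t=\sum_{u\in U'}w_u\phi(\gamma y^u_{t-l_u}),\qquad X''_t=\sum_{u\in U''}w_u\phi(\gamma y^u_{t-l_u}).$$

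In model $P_i$, let

$$y^d_t=\frac B{2d}\sum_{j=2}^d\phi(\gamma y^j_{t-l_j})+\frac B{12}X^{(i)}_t+\epsilon^d_t,$$

where

$$X^{(0)}_t=X'_t+X''_t,\qquad X^{(1)}_t=\phi(\gamma y^1_{t-A+1})+X''_t,\qquad X^{(2)}_t=X'_t+\phi(\gamma y^1_{t-A}).$$

Every component enters with at most one lag and one neuron. The output weights are nonnegative and sum to at most $B$. For large $A$, we have $\operatorname{rel}(\phi(\gamma\,\cdot))\ge1/2$. In $P_1$ and $P_2$, every input therefore has relevance at least $B/(4d)\ge d^{-2}$. This proves parts 1 and 2.

Let $\mathcal X$ denote the entire path of the first $d-1$ components. It has the same law in all three models. The difference between any two of the output regression functions depends only on $\mathcal X$. By lemma 3, its $L^2$ norm is at most

$$\delta_0=\tfrac B6\,\varrho^{-(1-\varepsilon)A}.$$

Couple two of the stationary models from a remote time, using the same $\mathcal X$ and maximal couplings for the output. The probability $\pi_t$ that the outputs differ satisfies

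$$\pi_t\le\frac{(B/d)\,\pi_{t-1}+\delta_0}{\sqrt{2\pi}}\le\frac{\pi_{t-1}+\delta_0}2 .$$

Letting the starting time tend to $-\infty$ shows that the two laws of $(\mathcal X,y^d_0)$ are within $\delta_0$ in total variation.

If both output equations are started from the same law of $(\mathcal X,y^d_0)$, the next $n$ outputs contribute a Kullback–Leibler divergence of at most $n\delta_0^2/2$. By Pinsker's inequality and the triangle inequality, the laws of $Y_1,\ldots,Y_n$ are within

$$\delta_0+\tfrac12\sqrt n\,\delta_0\le\tfrac B4\sqrt n\,\varrho^{-(1-\varepsilon)A}.$$

This proves part 3. ∎

An estimator that succeeds with probability $3/4$ under both $P_1$ and $P_2$ requires a total variation distance of at least $1/2$. Hence $n^*\ge4B^{-2}\varrho^{2(1-\varepsilon)A}$. Applying this with $\varepsilon/2$ and large $A$ proves part 2 of theorem 1.

**Remark 3.** Take $H=1$ and freeze the inner weights at their true values. Then $P_1$ and $P_2$ satisfy all four assumptions of Sarishvili et al. (2006). The expected criterion is strictly convex in the output weights, because the lagged vector has a positive density. Mixing follows from remark 1, the innovations are Gaussian, and the optimal lag vector is unique by theorem 2.

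**Remark 4.** The comparison with $P_0$ limits variable selection as well. The partial derivative of $g_d$ with respect to the first input vanishes in $P_0$, whereas it integrates to $B/6$ in $P_1$. If $n=o(\varrho^{2(1-\varepsilon)A})$, no derivative plot or other relevance statistic distinguishes these cases asymptotically better than guessing.

## 5 Conclusion

We have found the exponential rate of the worst-case sample size for lag estimation under assumptions 1 and 2. For $B>\sqrt{\pi/2}$ and $\log A\ll\log d\ll\log^2A$, its base is $2B^2/\pi$. No estimator improves on the blocked least squares estimator at this scale. For $B\le\sqrt{\pi/2}$, including equality, the same estimator needs only polynomially many observations.

The lower bound uses inner weights that are exponential in $A$, so the example is close to a threshold autoregression. It does not cover inner weights bounded independently of $A$. We have also not determined the exact base when $d$ is a fixed power of $A$, or when $\log d$ is of order $\log^2A$ or larger.
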